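# Variance-Reduced TD Learning in Reverse Time: A Short Proof of Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamaru, Pananjady, Ruan, Wainwright and Jordan showed that variance-reduced temporal difference learning attains the local minimax rate for policy evaluation in the $\ell_\infty$-norm, up to logarithmic factors. We give a short, self-contained proof. The noise accumulated within an epoch is a martingale when read backwards, so a single Hoeffding bound controls it for every stepsize schedule. The argument also lowers the required epoch length from cubic to quadratic in the effective horizon. For constant and recentered linear stepsizes, we recover the original theorem in full. For the polynomial stepsize $k^{-\omega}$, we show that the printed statement is false, and prove it with the smallest power of the logarithm for which it holds. We also shorten the proof of the matching lower bound.

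## 1 Introduction

Policy evaluation is the problem of estimating the discounted value function of a Markov reward process from sampled transitions and rewards. Its difficulty varies greatly among processes with the same discount factor $\gamma$. Khamaru et al. [1] identified the quantities responsible for this variation. They proved a local minimax lower bound, and their main theorem states that a variance-reduced form of temporal difference (TD) learning attains it up to logarithmic factors.

Most of the work in their proof concerns the inner loop of the algorithm. The iterates are compared with an auxiliary autoregressive process by means of a sandwich theorem for cone-contractive operators [2]. That process is controlled at every step, by an induction on moment generating functions and a union bound over time. The resulting estimates are then summed using further results from [2], separately for each stepsize schedule.

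These steps can all be removed. The inner loop multiplies its error by random nonnegative matrices whose row sums are *deterministic*. When the recursion is unrolled, the noise from step $k$ is multiplied by a matrix that depends only on later samples. The accumulated noise is therefore a reverse-time martingale with known bounds on its increments.

### 1.1 Related work

**Variance reduction:** The algorithm descends from SVRG [3] and from Wainwright's variance-reduced $Q$-learning [4]. From [1, 4] we keep the idea of splitting the error of an epoch at the fixed point of the recentered operator. Our bound on that fixed point is the same standard calculation as in [1]. Later instance-dependent results cover $Q$-learning [5] and a recursive scheme in Banach spaces [6]. Boveiri and Mohajerin Esfahani [7] have already removed the cubic sample size requirement using a different algorithm, variance-reduced cascade $Q$-learning. Here the updates of [1] are left unchanged.

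**Reverse-time martingales:** This device is not ours. Tarrès and Yao [8] use reversed martingale decompositions for stochastic approximation with independent data. Peng [9] analyzes ordinary tabular TD along a Markov trajectory by unrolling around nonnegative random matrices and reversing time, and Kaya and Hashemi [10] extend that analysis to distributional TD. Our observation is that the most elementary form of the device suffices for the theorem of [1].

**Lower bounds:** We use Le Cam's two-point method [11] in a least favorable direction, an idea due to Stein [12]. The local risk is that of Cai and Low [13], and the form of the perturbed transition matrix is taken from [1].

### 1.2 Contributions

Statements quoted from [1] refer to its arXiv version of March 2020.

**A short proof of the upper bound:** Theorem 2 and Corollary 1 establish the guarantee of [1, Theorem 2]. The only external tools are scalar concentration inequalities. The stepsizes enter through two deterministic numbers, and epochs of length $(1-\gamma)^{-2}$ suffice up to logarithms.

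**A correction for polynomial stepsizes:** Case (b) of [1, Theorem 2] fails as printed (Proposition 1). We prove it under one additional inequality, which holds if the logarithm in its hypothesis is raised to the power $1/\omega$. No smaller power works.

**A short proof of the lower bound:** We obtain [1, Theorem 1] from one alternative instance and one exact identity.

### 1.3 Notation

We write $\|\cdot\|$ for the $\ell_\infty$-norm, $e_\ell$ for the standard basis vectors, and $x\vee y$ for $\max\{x,y\}$. Logarithms are natural unless a base is shown. Throughout, $h:=1-\gamma$.

## 2 Background and problem formulation

### 2.1 Markov reward processes and value functions

An instance $\mathcal P=(P,r)$ consists of a row-stochastic matrix $P\in\mathbb R^{D\times D}$ and a reward vector $r\in\mathbb R^D$. Given $\gamma\in[0,1)$, its value function $\theta^*=\theta(\mathcal P)$ is the fixed point of $\mathcal T(\theta):=r+\gamma P\theta$. Thus $\theta^*=Ur$, where
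$$U:=(I-\gamma P)^{-1}=\sum_{j\ge0}\gamma^jP^j$$
is nonnegative and has all row sums equal to $1/h$.

### 2.2 Observation model

Samples are i.i.d. copies of a pair $(Z,R)$. The rows of $Z$ are independent, and row $i$ equals $e_j^\top$ with probability $P_{ij}$. The vector $R\sim\mathcal N(r,\sigma_r^2I)$ is independent of $Z$.

### 2.3 Temporal difference learning with variance reduction

The variance-reduced policy evaluation (VRPE) algorithm of [1] starts from any $\bar\theta_1$ and runs for $M$ epochs. Epoch $m$ first averages $N_m$ fresh samples to obtain $(\widehat P,\widehat r)$. It then sets $\theta_1=\bar\theta_m$, draws fresh matrices $Z_1,\dots,Z_K$, and computes
$$\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k\big\{\gamma Z_k(\theta_k-\bar\theta_m)+\widehat r+\gamma\widehat P\bar\theta_m\big\},\qquad k=1,\dots,K,\tag{1}$$
with stepsizes $\alpha_k\in(0,1]$. Its output is $\bar\theta_{m+1}=\theta_{K+1}$. The rewards of the $K$ inner samples cancel in the recentering, so they do not appear in (1).

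## 3 Main results

**Local complexity measures:** Let $\sigma_i^2:=\sum_jP_{ij}\big(\theta_j^*-(P\theta^*)_i\big)^2$. The three functionals of [1] are
$$\nu^2:=\max_\ell\sum_iU_{\ell i}^2\sigma_i^2,\qquad \rho^2:=\sigma_r^2\max_\ell\sum_iU_{\ell i}^2,\qquad b:=\frac{\max_j\theta^*_j-\min_j\theta^*_j}{h}.$$
Each coordinate of $U(Z-P)\theta^*$ has variance at most $\nu^2$ and absolute value at most $b$. Each coordinate of $U(R-r)$ is Gaussian with variance at most $\rho^2$.

### 3.1 Local minimax lower bound

With the infimum taken over estimators based on $N$ samples, define
$$\mathfrak M_N(\mathcal P):=\sup_{\mathcal P'}\ \inf_{\widehat\theta_N}\ \max_{\mathcal Q\in\{\mathcal P,\mathcal P'\}}\sqrt N\,\mathbb E_{\mathcal Q}\|\widehat\theta_N-\theta(\mathcal Q)\|.$$

**Theorem 1.** *If $Nh^2\ge\gamma^2$ and $N\nu^2\ge b^2$, then $\mathfrak M_N(\mathcal P)\ge(\gamma\nu+\rho)/24$.*

### 3.2 Variance-reduced policy evaluation

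We first state the upper bound with the number of epochs left free.

**Theorem 2.** *Fix an integer $M\ge1$ and reals $n>0$ and $\delta\in(0,1)$, and set $L:=\log(8MD/\delta)$. Suppose that*
$$N_m\ge\frac{162L}{h^2}\vee 2^{m-M}n\qquad\text{for }m=1,\dots,M,\tag{2}$$
*and that one of the following holds:*

- *(a) $\alpha_k=1/(1+hk)$ and $K\ge512L/h^2$;*
- *(b) $\alpha_k=k^{-\omega}$ with $\omega\in(0,1)$, $\ K\ge32(L+\log K)\,h^{-(2\vee\frac1{1-\omega})}$ and $K^\omega\ge1024L/h$;*
- *(c) $\alpha_k=\alpha\le h/(512L)$ and $(1-h\alpha)^K\le1/16$.*

*Then for any $\bar\theta_1$, with probability at least $1-\delta$,*
$$\|\bar\theta_{M+1}-\theta^*\|\le4^{-M}\|\bar\theta_1-\theta^*\|+4\Big\{\sqrt{\tfrac Ln}\,(\gamma\nu+\rho)+\tfrac Ln\,\gamma b\Big\}.\tag{3}$$

To recover the statement in [1], put
$$L_0:=\log\big((8D/\delta)\log N\big),\qquad L_1:=\log(8ND/\delta),\qquad \kappa:=\tfrac1{1-\omega}\vee\tfrac2\omega.$$
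The parameters chosen there, rounded to integers, are
$$M=\Big\lceil\log_2\frac{Nh^2}{8L_0}\Big\rceil,\qquad N_m=\Big\lceil2^m\,\frac{4^2\,9^2L}{h^2}\Big\rceil,\qquad K=\Big\lfloor\frac N{2M}\Big\rfloor.\tag{4}$$

**Corollary 1** ([1, Theorem 2], with case (b) corrected). *Choose the parameters by (4), and suppose that one of the following holds:*

- *(a) $\alpha_k=1/(1+hk)$ and $N/M\ge4096L_1/h^3$;*
- *(b) $\alpha_k=k^{-\omega}$, $\ N/M\ge4096L_1/h^{\kappa}$ and $K^\omega\ge1024L/h$;*
- *(c) $\alpha_k=\alpha\le h^2/(5^2\,32^2L_1)$ and $N/M\ge12/\log\frac1{1-h\alpha}$.*

*Then for any $\bar\theta_1$, with probability at least $1-\delta$ and with $c=64$,*
$$\|\bar\theta_{M+1}-\theta^*\|\le c\,\Big\{\frac{L_0^2}{N^2h^4}\|\bar\theta_1-\theta^*\|+\sqrt{\tfrac LN}\,(\gamma\nu+\rho)+\tfrac LN\,b\Big\}.\tag{5}$$

**Polynomial stepsizes:** The inequality $K^\omega\ge1024L/h$ is the only hypothesis absent from [1]. It follows from the other hypothesis in (b) whenever $1/h\ge(1024L)^{1-\omega}$. For arbitrary $h$, both hypotheses hold if $N/M\ge4(1024L_1)^{1/\omega}/h^\kappa$.

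The proof in [1] needs $\sqrt{L+\log K}/(hK^{\omega/2})$ to be small. This is a stronger requirement than ours, and the printed hypothesis does not imply it. The next result shows that the statement itself must change. The printed version is the case $p=1$.

**Proposition 1.** *Fix $\omega\in(0,1)$, $p\in[1,1/\omega)$ and any constants $c,c'>0$. There are a two-state instance, an initialization and a pair $(N,\delta)$ with $N/M\ge c'L_1^p/h^\kappa$ such that VRPE, run with parameters (4) and $\alpha_k=k^{-\omega}$, violates (5) with probability greater than $\delta$.*

The proof is in Appendix A.

**Counting samples:** The batches in (4) exceed the nominal budget $N$ by a constant factor. To stay within it, keep $M$ and $K$, and take the smallest integers $N_m$ satisfying (2) with $n=N/8$. Under the hypotheses of Corollary 1, these sum to at most $N/4+163ML/h^2\le N/2$, and (3) again gives (5).

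**Comparing the upper and lower bounds:** The smallest parameters allowed by Theorem 2(a) use at most $2n+676ML/h^2$ samples. Any budget $N\ge1352ML/h^2$ therefore permits $n=N/4$. If also $N\nu^2\ge b^2$, then (3) bounds the error by
$$4^{-M}\|\bar\theta_1-\theta^*\|+O\big(L(\gamma\nu+\rho)/\sqrt N\big).$$
Khamaru et al. asked whether their requirement $N\gtrsim h^{-3}$ is necessary. This bound shows that it is not, even for VRPE.

## 4 Proofs

Call $X$ *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We use three textbook facts [14, Chapter 2].

- *Chernoff's bound.* Such an $X$ satisfies $|X|\le s\sqrt{2L}$ with probability at least $1-2e^{-L}$.
- *Hoeffding's lemma.* If $|Y|\le s$, then $Y-\mathbb EY$ is $s$-sub-Gaussian.
- *Bernstein's inequality.* Consider $n$ i.i.d. centered variables with variance at most $s^2$ and absolute value at most $B$. With probability at least $1-2e^{-L}$, their average is at most $s\sqrt{2L/n}+BL/n$ in absolute value.

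### 4.1 Proof of Theorem 1

Choose a row $u^\top=e_\ell^\top U$ that maximizes $s^2:=\sum_iu_i^2(\sigma_r^2+\gamma^2\sigma_i^2)$. Then $s\ge(\gamma\nu+\rho)/2$, and we may assume $s>0$. With $t:=1/(s\sqrt N)$, define
$$r':=r+t\sigma_r^2u,\qquad P'_{ij}:=P_{ij}\big\{1+t\gamma u_i\big(\theta_j^*-(P\theta^*)_i\big)\big\}.$$
The rows of $P'$ sum to one, and its entries are nonnegative because $t\gamma b\le\gamma\nu/s\le1$. Let $\theta'$ be the value function of $(P',r')$, and put $d:=\theta'-\theta^*$.

**The values are separated.** Subtracting the two Bellman equations gives
$$(I-\gamma P)d=r'-r+\gamma(P'-P)\theta^*+\gamma(P'-P)d.$$
Multiplying by $u^\top$ and using $((P'-P)\theta^*)_i=t\gamma u_i\sigma_i^2$, we obtain
$$d_\ell=ts^2+\gamma u^\top(P'-P)d.$$
By Cauchy–Schwarz, row $i$ of $P'-P$ has $\ell_1$-norm at most $t\gamma u_i\sigma_i\le1/\sqrt N$. The last term is thus at most $\gamma\|d\|/(h\sqrt N)\le\|d\|$ in absolute value. Hence $\|d\|\ge ts^2/2=s/(2\sqrt N)$.

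**The laws are close.** Let $\Lambda$ be the likelihood ratio of $N$ samples from $(P',r')$ with respect to $(P,r)$, and take expectations under the latter. By independence,
$$\mathbb E\Lambda^2=\prod_i\Big\{e^{t^2\sigma_r^2u_i^2}\big(1+t^2\gamma^2u_i^2\sigma_i^2\big)\Big\}^N\le e^{Nt^2s^2}=e.$$
Therefore $\mathbb E\min\{1,\Lambda\}=1-\frac12\mathbb E|\Lambda-1|\ge1-\frac12\sqrt{e-1}\ge\frac13$. The two risks of any estimator sum to
$$\mathbb E\big[\|\widehat\theta_N-\theta^*\|+\Lambda\|\widehat\theta_N-\theta'\|\big]\ge\|d\|\,\mathbb E\min\{1,\Lambda\}\ge\frac s{6\sqrt N}.$$
It follows that $\mathfrak M_N(\mathcal P)\ge s/12\ge(\gamma\nu+\rho)/24$. ∎

### 4.2 Proof of Theorem 2

Define the deterministic quantities
$$q_k:=\prod_{j=k+1}^K(1-h\alpha_j),\qquad w_k:=\alpha_kq_k,\qquad\varepsilon(x):=\sqrt{\tfrac{2L}x}\,(\gamma\nu+\rho)+\tfrac Lx\,\gamma b.$$
All that we need from the stepsizes is
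$$q_0\le\frac1{16}\qquad\text{and}\qquad\sum_{k=1}^Kw_k^2\le\frac1{512L}.\tag{6}$$

**Lemma 1.** *Suppose that (6) holds and $N_m\ge162L/h^2$. Then, with probability at least $1-\delta/M$,*
$$\|\bar\theta_{m+1}-\theta^*\|\le\tfrac14\|\bar\theta_m-\theta^*\|+\tfrac98\,\varepsilon(N_m).$$

By (2), we have $\varepsilon(N_m)\le2^{M-m}\varepsilon(n)$. Lemma 1 and a union bound over epochs then give, with probability at least $1-\delta$,
$$\|\bar\theta_{M+1}-\theta^*\|\le4^{-M}\|\bar\theta_1-\theta^*\|+\tfrac98\sum_{m=1}^M2^{m-M}\varepsilon(n)\le4^{-M}\|\bar\theta_1-\theta^*\|+\tfrac94\varepsilon(n).$$
This implies (3). We now prove the lemma and check (6).

#### 4.2.1 Proof of Lemma 1

Condition on $\bar\theta:=\bar\theta_m$, and let $\widehat\theta$ be the unique solution of
$$\widehat\theta=\gamma P(\widehat\theta-\bar\theta)+\widehat r+\gamma\widehat P\bar\theta.\tag{7}$$

**Step 1: the recentering error.** Subtracting $\theta^*=r+\gamma P\theta^*$ from (7) and solving gives
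$$\widehat\theta-\theta^*=U(\widehat r-r)+\gamma U(\widehat P-P)\theta^*+\gamma U(\widehat P-P)(\bar\theta-\theta^*).$$
Each term is an average of $N_m$ i.i.d. centered vectors, and we bound it coordinatewise. The first is Gaussian. Bernstein's inequality applies to the second. Hoeffding's lemma applies to the third, since $\|UZ(\bar\theta-\theta^*)\|\le\|\bar\theta-\theta^*\|/h$. Outside an event of probability $6De^{-L}$, we obtain
$$\|\widehat\theta-\theta^*\|\le\varepsilon(N_m)+\frac1h\sqrt{\frac{2L}{N_m}}\,\|\bar\theta-\theta^*\|\le\varepsilon(N_m)+\tfrac19\|\bar\theta-\theta^*\|.\tag{8}$$

**Step 2: the inner loop.** Condition also on $(\widehat P,\widehat r)$, so that $v:=\bar\theta-\widehat\theta$ is fixed. By (1) and (7),
$$\theta_{k+1}-\widehat\theta=A_k(\theta_k-\widehat\theta)-\gamma\alpha_k(Z_k-P)v,\qquad A_k:=(1-\alpha_k)I+\gamma\alpha_kZ_k.$$
With $\Phi_k:=A_K\cdots A_{k+1}$ and $\Phi_K:=I$, this unrolls to
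$$\theta_{K+1}-\widehat\theta=\Phi_0v-\sum_{k=1}^KX_k,\qquad X_k:=\gamma\alpha_k\Phi_k(Z_k-P)v.$$
Each $A_j$ is nonnegative with row sums $1-h\alpha_j$, so $\Phi_k$ is nonnegative with row sums $q_k$. For every realization of the samples, therefore,
$$\|\Phi_0v\|\le q_0\|v\|\qquad\text{and}\qquad\|\gamma\alpha_k\Phi_kZ_kv\|\le w_k\|v\|.$$

The matrix $\Phi_k$ and the vectors $X_{k+1},\dots,X_K$ depend only on $Z_{k+1},\dots,Z_K$. Given these samples, $Z_k$ still has mean $P$, so each coordinate of $X_k$ is $w_k\|v\|$-sub-Gaussian by Hoeffding's lemma. Integrating out $Z_1$, then $Z_2$, and so on, yields
$$\mathbb E\exp\Big(\lambda\sum_ke_\ell^\top X_k\Big)\le\exp\Big(\frac{\lambda^2\|v\|^2}2\sum_kw_k^2\Big)\qquad\text{for all }\lambda\text{ and }\ell.$$
Outside an event of probability $2De^{-L}$, Chernoff's bound and (6) give
$$\|\theta_{K+1}-\widehat\theta\|\le\Big(q_0+\sqrt{2L\textstyle\sum_kw_k^2}\Big)\|v\|\le\tfrac18\|\bar\theta-\widehat\theta\|.\tag{9}$$

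The two failure probabilities sum to $8De^{-L}=\delta/M$. By (9) and the triangle inequality,
$$\|\theta_{K+1}-\theta^*\|\le\tfrac18\|\bar\theta-\theta^*\|+\tfrac98\|\widehat\theta-\theta^*\|.$$
Substituting (8) proves the lemma. ∎

#### 4.2.2 Proof of the bounds (6)

Since $hw_k=q_k-q_{k-1}$, every schedule satisfies $\sum_kw_k\le1/h$.

**Case (a).** The product telescopes to $q_k=(1+hk)/(1+hK)$, so $w_k=q_0\le1/(hK)$ for all $k\ge 1$. Thus $q_0\le1/16$ and $\sum_kw_k^2\le1/(h^2K)\le1/(512L)$.

**Case (b).** Put $J:=\lfloor h^{-1/(1-\omega)}\rfloor$ and $H:=h^{-(2\vee\frac1{1-\omega})}$, so that $1\le J\le H\le K/32$. For $j>J$ we have $h\alpha_j\ge1/j$, and telescoping gives $q_k\le(k\vee J)/K$. In particular, $q_0\le1/16$.

For $k>J$, it follows that $w_k\le k^{1-\omega}/K\le K^{-\omega}$. For $k\le J$, using $J^{3-2\omega}\le J/h^2\le H^2$, we get
$$kw_k^2\le\frac{k^{1-2\omega}J^2}{K^2}\le\frac{J^2\vee J^{3-2\omega}}{K^2}\le\frac{H^2}{K^2}.$$
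Summing over the two ranges,
$$\sum_kw_k^2\le\frac1{hK^\omega}+\frac{H^2(1+\log K)}{K^2}\le\frac1{1024L}+\frac1{1024L}.$$

**Case (c).** Here $q_0=(1-h\alpha)^K\le1/16$ and $w_k\le\alpha$, so $\sum_kw_k^2\le\alpha/h\le1/(512L)$.

Theorem 2 follows. ∎

### 4.3 Proof of Corollary 1

Each of the three hypotheses implies $N/M\ge4096L_1/h^3$. In case (b) this is because $\kappa\ge3$, and in case (c) because $\log\frac1{1-h\alpha}\le2h\alpha$. Hence $K\ge N/(4M)$. Since also $L+\log K\le L_1$, the corresponding case of Theorem 2 holds.

To check (2), we compare $L_0$ with $L$. Both are at least $2$. From $N/(8L_0)\ge h^{-3}$ and (4), we get $2^M\ge(N/(8L_0))^{1/3}$. Therefore
$$\log N\le(M+1)\log8+\log L_0\le eML_0.$$
Taking logarithms gives $L_0\le L+1+\log L_0\le L+1+L_0/2$, so $L_0\le3L$. Consequently,
$$N_m\ge2^{m-M}\cdot162NL/L_0\ge54\cdot2^{m-M}N,$$
and (2) holds with $n=N$. Finally, $4^{-M}\le64L_0^2/(N^2h^4)$, so (3) implies (5). ∎

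## 5 Discussion

The shorter argument is also the sharper one, because it takes norms only after summing the noise. Bounding an auxiliary process at each step and adding the bounds produces a relative error of order $\sqrt{\alpha_KL}/h$ in the inner loop. The reverse martingale adds squared weights instead, and produces $\sqrt{\alpha_KL/h}$. For the recentered linear stepsize, this is the difference between cubic and quadratic epoch lengths.

The proof depends on linearity. In $Q$-learning, the analogues of $A_k$ involve actions selected by the current iterate. They then depend on earlier samples, and the conditioning in Step 2 is no longer valid.

## Appendix A: Proof of Proposition 1

Take
$$\gamma=\tfrac34,\qquad P=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad r=0,\qquad\sigma_r=0,\qquad\bar\theta_1=e_1.$$
Then $\theta^*=0$ and $\nu=\rho=b=0$. Fix $a\in(\omega,1/p)$, set $\delta=\exp(-N^a)$, and let $N\to\infty$. Both $L_0$ and $L_1$ are asymptotic to $N^a$, so $M\to\infty$ and $M=O(\log N)$. Since $ap<1$, the hypothesis $N/M\ge c'L_1^p/h^\kappa$ holds for large $N$. By (4), the right side of (5) is at most $c\,4^{-M}$.

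The second coordinate of every iterate is zero. Consider an epoch that starts at $xe_1$ with $x>0$, and write $\theta_k=y_kxe_1$. The update (1) becomes
$$y_1=1,\qquad y_{k+1}=(1-\alpha_k)y_k+\tfrac34\alpha_k\big\{z_k(y_k-1)+\widehat P_{11}\big\},$$
where the $z_k:=(Z_k)_{11}$ are independent fair bits. By induction, $y_k\ge-3$ for all $k$.

Let $\tau:=\lceil5K^\omega\rceil$, which is at most $K$ for large $N$. With probability at least $2^{-(\tau+1)}$, we have $\widehat P_{11}\ge1/2$ and the last $\tau$ bits all vanish. The product of the last $\tau$ factors $1-\alpha_k$ is at most $\exp(-\tau K^{-\omega})\le e^{-5}$. On this event, therefore,
$$y_{K+1}\ge\tfrac38-\big(3+\tfrac38\big)e^{-5}>\tfrac13.$$

These events are independent across epochs. Hence $\|\bar\theta_{M+1}-\theta^*\|\ge3^{-M}$ with probability at least
$$2^{-M(\tau+1)}=\exp\big(-O(N^\omega\log N)\big).$$
For large $N$, this probability exceeds $\delta=\exp(-N^a)$, and $3^{-M}>c\,4^{-M}$. ∎
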